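# Sharp limits of information borrowing for honest inference in Gaussian linear panel models

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinking one group's regression coefficients toward a centroid learned from other groups can lower mean squared error, but the accompanying intervals may undercover. We determine how much inference on a single coefficient can gain from borrowing if it must keep its level under every pattern of heterogeneity. The group has $n$ observations, $q$ fixed controls and normal errors. The regressor of interest is random and follows an unknown normal linear regression on the controls. Procedures that are valid given this regressor have effective sample size at most $n-q$. We construct tests that are exactly valid on average over the regressor, for any centroid, and that exceed this limit. At a correct centroid, as $n-q\to\infty$, the best effective sample size is the harmonic, geometric or arithmetic mean of $n-q$ and $n$, according to whether neither error variance, the outcome error variance, or both are known. We also find the asymptotic maximin power over every Kullback–Leibler ball around the centroid, and the radius at which the gain disappears. For equal designs, unknown variances and $q$ proportional to $n$, we obtain the sharp dependence on the number of groups.

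## 1 Introduction

Users of panel data often want a statement about one coefficient in one group, such as the association between age and length of stay in a particular hospital. They also want the other groups to make that statement more precise. Shrinkage methods pursue precision through weighted averages

$$\hat{\boldsymbol\beta}_j=(1-\pi_j)\tilde{\boldsymbol\beta}_j+\pi_j\hat{\boldsymbol\theta}$$

of the group's maximum likelihood estimator and a pooled estimator (Xie et al., 2012; Kwon, 2026). Davis and Hector (2026) derive this form from a Kullback–Leibler divergence (KLD) penalty toward a floating centroid, with the aim of combining efficiency and calibrated inference on individual coefficients. Their inferential theory is pointwise in the parameters. In their simulations, nominal 95% intervals mostly cover between 85% and 95% of the time, and in one setting 69% of the time. This raises the question of how much precision borrowing can deliver when the procedure must be *honest*, that is, valid however the groups differ.

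If validity is required given the whole design, the answer is very little. No honest test is then more powerful than the group's own one-sided $z$-test. Outside information can suggest the direction in which to test, as in Pratt (1961), Yu and Hoff (2018), Hoff and Yu (2019) and Sengupta and Janson (2024), but it cannot raise the effective sample size. Larger gains have come from restrictions that the analyst must trust. These include bounds on the control coefficients (Armstrong et al., 2020; Li and Müller, 2021) and known signs (Ketz and McCloskey, 2021). Brown (1990) and Spiess (2017) improve point estimation when the covariate mean is known or the regressor is independent of the controls. Armstrong et al. (2022) instead weaken the requirement to coverage on average across groups.

In this paper, we let the regressor of interest be random, with an unknown normal linear regression on the controls. Nothing is assumed about the size of either set of control coefficients, or about their similarity across groups. Even so, an untrusted centroid can raise the effective sample size, and we find exactly how far.

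Fitting $q$ controls reduces the effective sample size from $n$ to $m=n-q$. At a correct centroid, the best that an honest test can achieve as $m\to\infty$ is

$$N_0=\frac{2mn}{m+n},\qquad N_1=\sqrt{mn},\qquad N_2=\frac{m+n}{2},\tag{1}$$

where the subscript counts the known error variances. Since $N_0^{-1}=(m^{-1}+n^{-1})/2$, exactly half of the variance added by fitting the controls can be recovered when the variances are unknown. When the outcome error variance is known, the detectable effect size falls from order $m^{-1/2}$ to order $(mn)^{-1/4}$. The gain ends at an explicit amount of heterogeneity, far below the amount that point estimation tolerates.

Our construction combines two classical ideas. Pitman (1939) and Morgan (1939) related a comparison of two variances to the correlation of a sum and a difference. Lehmann and Stein (1948) showed that a guessed mean improves a test of a normal variance in one direction but not in the other, and our least favorable priors are matrix versions of theirs. To our knowledge, the resulting limits for a regression coefficient, and their dependence on heterogeneity and on the number of groups, are new.

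Section 2 presents the model and the test. Section 3 establishes validity and optimality. Section 4 treats the case where the amount of heterogeneity is unknown, and Section 5 evaluates the limits numerically. Proofs are in the appendices.

## 2 The centroid-assisted test

### 2.1 Model and centroid

Consider $k$ independent groups, and drop the index of the group of interest. Its controls form a fixed $n\times q$ matrix $Z$ of rank $q\ge1$, and $m=n-q\ge2$. Its regressor $x$ and outcome $y$ satisfy

$$x=Za+u,\qquad y=\beta x+Z\gamma+\epsilon,\qquad u\sim\mathcal N(0,\tau^2I_n),\quad \epsilon\sim\mathcal N(0,\sigma^2I_n),\tag{2}$$

with $u$ and $\epsilon$ independent. The second equation is the partitioned model of Davis and Hector (2026, Section 2.2) with one effect of interest. The first is our additional assumption. It holds given $Z$ when, for example, the covariates are jointly normal and $Z$ includes an intercept.

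Every group has its own unrestricted parameters. In regime $r=0$ both variances are unknown, in regime $r=1$ only $\sigma$ is known, and in regime $r=2$ both are known.

A test of $\beta=\beta_0$ is *honest* at level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ at all parameter values of all groups with $\beta=\beta_0$. Probabilities are over both $x$ and $y$. Honest confidence sets are defined in the same way. We measure alternatives by the standardized effect

$$b=(\beta-\beta_0)\tau/\sigma .$$

Let $\Phi$, $\phi$ and $z_\alpha$ denote the standard normal distribution function, density and upper $\alpha$ quantile. A test has *effective sample size* $N$ if its local power is $\Phi(\sqrt N\,b-z_\alpha)+o(1)$. For the one-sided $t$-test, $N=m$.

Put $c=\gamma+\beta a$, so that $\mathsf E y=Zc$. A *centroid* is a guess $(a_0,c_0)$ of $(a,c)$. It may be any function of the other groups' data, such as a weighted pooled fit. Let $O_U$ and $O_V$ be orthonormal bases for the column space of $Z$ and for its orthogonal complement. Define

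$$U=O_U^\top[\,x-Za_0,\ y-Zc_0\,]\in\mathbb R^{q\times2},\qquad V=O_V^\top[\,x,\ y\,]\in\mathbb R^{m\times2}.$$

Given the centroid, the $n$ rows are independent normal vectors with a common covariance $\Omega$, and $\beta=\Omega_{12}/\Omega_{11}$. The mean of $V$ is zero. The mean $\mu$ of $U$ is unrestricted, and it is zero when the centroid is correct. The KLD between the group's distribution and the one with the centroid's means is

$$\mathrm{KL}=\tfrac12\operatorname{tr}(\mu\Omega^{-1}\mu^\top).$$

### 2.2 Borrowing on one side

To see the idea, take $\sigma=\tau=1$. Given the controls, one observation satisfies $4\beta=\operatorname{var}(x+y)-\operatorname{var}(x-y)$. Evidence that $\beta>0$ therefore consists of a lower bound on the first variance and an upper bound on the second. Residuals from a wrong centroid overstate a variance. We may thus estimate the second variance around the centroid, with all $n$ degrees of freedom, at no risk to validity. The first variance is estimated from $V$ alone.

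The general test is tuned to an effect $b>0$ and a heterogeneity level $h\ge0$, which stands for the ball $\mathrm{KL}\le qh/2$. Define

$$d_r^2(b,h)=\min\ \tfrac12\bigl\{m(e_+^2+e_-^2)+q(e_--h)_+^2\bigr\},\tag{3}$$

where the minimum is over $0<e_-\le e_+$ subject to

$$e_++e_-=2b\ \ (r=0),\qquad e_+e_-=b^2\ \ (r=1),\qquad e_+=e_-=b\ \ (r=2).$$

From now on $e_\pm$ denote the minimizers, and $g=(e_--h)_+$. For $r=0,2$ let $v_\pm=(1,\pm1)^\top/\sqrt2$. For $r=1$ let

$$v_+=\frac{(\sqrt{e_+},\ \sqrt{e_-})^\top}{\sqrt{e_++e_-}},\qquad v_-=\frac{(\sqrt{e_-},\ -\sqrt{e_+})^\top}{\sqrt{e_++e_-}}.$$

In both $V$ and $U$, subtract $\beta_0$ times the first column from the second. Then divide the first column by $\hat\tau$ and the second by $\hat\sigma$. Each divisor is the true value if that is known, and otherwise the root mean square of the corresponding column of $V$ after the subtraction. Call the results $\hat V$ and $\hat U$. The *centroid-assisted test* rejects when

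$$T=e_+\|\hat Vv_+\|^2-e_-\|\hat Vv_-\|^2-g\|\hat Uv_-\|^2>t_\alpha ,\tag{4}$$

where $t_\alpha$ is the upper $\alpha$ quantile of $T$ when $\beta=\beta_0$ and $\mu=0$. This quantile involves no unknown parameter and can be simulated from standard normal variables.

The test depends on the tuning values only through $h/b$. In particular, the version with $h=0$ needs no tuning. To test in the opposite direction, change the sign of the second columns of $\hat V$ and $\hat U$.

## 3 Theoretical support

We begin with validity, which holds in finite samples and does not depend on the quality of the centroid.

**Theorem 1.** *In model (2), the test (4) is honest for every $m\ge2$, every $q\ge1$, all tuning values and every centroid computed from the other groups.*

The proof is in Appendix A. The test is conservative at most wrong centroids. This is why it can beat the $t$-test, which is optimal among tests whose null rejection probability is constant.

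Our main result shows that no honest test does better than (4). Fix a nonrandom centroid, values $\beta>\beta_0$, $\sigma$ and $\tau$, and arbitrary parameters for the other groups. Let $\mathcal A(b,h)$ be the set of alternatives obtained by letting $(a,\gamma)$ range over $\mathrm{KL}\le qh/2$. All of these quantities, and $k$, may vary along the sequences below.

**Theorem 2.** *Fix $\alpha$ and $r\in\{0,1,2\}$. Along any sequence with $m\to\infty$ and $N_rb^2$ bounded, and for any $h\ge0$,*

$$\sup_{\varphi\ \mathrm{honest}}\ \inf_{\mathcal A(b,h)}\mathsf E\varphi=\Phi\{d_r(b,h)-z_\alpha\}+o(1).$$

*The test (4), tuned to $(b,h)$, attains this value.*

The supremum includes all tests that use the whole panel. There is no restriction on the ratio $q/m$. The proof is in Appendix B, and the two corollaries below describe the extremes of heterogeneity.

**Corollary 2.1.** *Under the conditions of Theorem 2, the largest effective sample size of an honest test at a correct centroid is $N_r$ in (1). The test (4) with $h=0$ attains it whenever $\mathrm{KL}=o(\sqrt q)$.*

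The upper bound holds even when the other groups are identical to the group of interest and arbitrarily numerous. An analyst who is allowed to assume $\mu=0$ has effective sample size $n$, so the gap between $N_r$ and $n$ is the cost of honesty. The gain $N_r/m$ is less than 2 for $r=0$. For $r=1,2$ it is unbounded as $q/n\to1$.

**Corollary 2.2.** *We have $d_0\le d_1\le d_2$, where*

$$d_0^2(b,h)=mb^2+\frac{mq}{m+n}(b-h)_+^2,\qquad d_2^2(b,h)=mb^2+\frac q2(b-h)_+^2 .$$

*In every regime, $d_r(b,h)$ exceeds the $t$-test value $\sqrt m\,b$ if and only if the KLD radius $qh/2$ is less than $qb/2$.*

This separates inference from estimation. When $\mathrm{KL}=qh/2$, optimal linear shrinkage of the estimate of $(a,c)$ toward the centroid multiplies its KLD risk by $h/(2+h)$. Estimation therefore gains a fixed fraction whenever $h$ is bounded. Inference gains only when $h<b$. For $q$ and $m$ of the same order and $b$ of order $n^{-1/2}$, the two radii are of orders $q$ and $\sqrt q$. The second scale is familiar from honest confidence balls (Li, 1989).

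We next turn to confidence sets. Let $L_n$ be the infimum, over honest $1-\alpha$ confidence sets for $\beta$, of the expected Lebesgue measure at a given parameter point. This is the best length available when the other groups point to exactly the right parameter values. Let $L_n^{\rm c}$ be the same infimum over sets that are honest conditionally on $x$.

**Theorem 3.** *Suppose $n\to\infty$ and $q/n\to\kappa\in(0,1)$. With $\ell_\alpha=2\{z_\alpha\Phi(z_\alpha)+\phi(z_\alpha)\}$,*

$$L_n=\frac{\sigma}{\tau}\,\frac{\ell_\alpha+o(1)}{\sqrt{N_r}},\qquad L_n^{\rm c}=\frac{\sigma}{\tau}\,\frac{\ell_\alpha+o(1)}{\sqrt m}.$$

The constant $\ell_\alpha$ is that of Pratt (1961) and reflects a correct guess of direction. The further factor $\sqrt{m/N_r}$ is unavailable to any conditionally valid method. The proof is in Appendix C.

So far the centroid has been treated as given. If $k$ identical groups share the same $Z^\top Z$, the average fit of the other $k-1$ groups has $2\,\mathrm{KL}\sim\chi^2_{2q}/(k-1)$. Corollary 2.1 then applies when $k/\sqrt q\to\infty$. The next theorem gives the sharp answer for fixed $k$, and shows that two groups already yield a first-order gain.

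**Theorem 4.** *Fix $k\ge2$. Suppose that all groups follow (2) with unknown variances and the same $n$ and $Z^\top Z$. Let $n\to\infty$ with $q/n\to\kappa\in(0,1)$ and $nb^2$ bounded. Define*

$$q_k=\left\{\frac{k^2}{(k-1)^2q}+\frac1{(k-1)^3m}\right\}^{-1},\qquad N_{0,k}=\frac{2m(m+q_k)}{2m+q_k}.$$

*Consider the alternatives in which all groups have the same parameters, with $\beta>\beta_0$, $\sigma$ and $\tau$ given and the common $(a,\gamma)$ arbitrary. The maximin power of honest tests over these alternatives is $\Phi(\sqrt{N_{0,k}}\,b-z_\alpha)+o(1)$.*

Honesty in Theorem 4 still refers to arbitrarily heterogeneous groups. Appendix D gives the attaining statistic.

Finally, one may ask how much more is gained by averaging over the controls as well as the regressor. For normal controls with unknown covariance, the squared noncentrality can increase by at most a constant.

**Theorem 5.** *Suppose that the rows of $Z$ are independent $\mathcal N(0,\Sigma_Z)$, with $\Sigma_Z$ unknown and specific to the group, and that honesty is required only on average over $Z$. Let $n\to\infty$ with $q/n\to\kappa\in(0,1)$ and $nb^2$ bounded. Then every honest test has power at most*

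$$\Phi\Bigl(\sqrt{N_rb^2+\psi(\kappa)}-z_\alpha\Bigr)+o(1),\qquad \psi(\kappa)=-\tfrac12\{\kappa+\log(1-\kappa)\}.$$

For scale, $\psi(1/2)\approx0.10$, whereas 80% power at the 5% level requires a squared noncentrality of about 6.2. We do not claim that this last bound is attained. The proof is in Appendix E.

## 4 Testing under unknown heterogeneity

The test tuned to $h=0$ remains valid at a distant centroid, but it can lose most of its power there. The following result shows that some trade-off is unavoidable, and bounds its cost.

**Theorem 6.**

*(a) Suppose that $n\to\infty$, $q/n\to\kappa\in(0,1)$ and $\sqrt n\,b$ has a finite positive limit. If an honest test has power at least $\Phi(\sqrt m\,b-z_\alpha)-o(1)$ uniformly over $\mathcal A(b,2b)$, then its power at the correct centroid is $\Phi(\sqrt m\,b-z_\alpha)+o(1)$.*

*(b) Fix an integer $J\ge1$. Run the tests (4) with $h/b\in\{0,1/J,\dots,1\}$, each at level $\alpha/(J+1)$, and reject if any of them rejects. This test is honest. Under the conditions of Theorem 2, for every $h\ge0$, its power over $\mathcal A(b,h)$ is at least*

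$$\Phi\{d_r(b,h+b/J)-z_{\alpha/(J+1)}\}-o(1).$$

The test in part (b) requires neither $b$ nor $h$. Apart from the grid spacing, its cost is a larger critical value, and $z_{\alpha/(J+1)}/z_\alpha\to1$ as $\alpha\to0$. The proof is in Appendix F.

## 5 Numerical illustration

Table 1 evaluates the limiting formulas above. It does not report simulations.

| $q/n$ | $N_{0,2}/m$ | $N_{0,10}/m$ | $N_0/m$ | $N_1/m$ | $N_2/m$ | $n/m$ |
|---|---|---|---|---|---|---|
| 0.20 | 1.03 | 1.09 | 1.11 | 1.12 | 1.13 | 1.25 |
| 0.50 | 1.09 | 1.29 | 1.33 | 1.41 | 1.50 | 2.00 |
| 0.80 | 1.20 | 1.62 | 1.67 | 2.24 | 3.00 | 5.00 |
| 0.95 | 1.29 | 1.88 | 1.90 | 4.47 | 10.50 | 20.00 |

*Table 1: Best honest effective sample size relative to the $t$-test. The last column assumes, without protection, that the centroid is correct.*

With unknown variances, ten groups give most of the available gain. Knowing the variances matters chiefly when the controls use most of the degrees of freedom. When $q/n\to0$, every ratio tends to one, so no honest test improves on the one-sided $t$-test to first order.

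## 6 Conclusion

In model (2), the other groups in a panel can raise the effective sample size for an individual coefficient without any assumption that the groups are alike. What they return is part of the degrees of freedom spent on controls. The recoverable part is given by (1), and it decreases to zero at KLD radius $qb/2$.

These gains have a limited scope. They require many controls and a centroid that is accurate for both the outcome and the regressor. Validity holds on average over the regressor and uses its normal, homoskedastic linear model, so binary regressors are not covered. The sharp limits for such regressors and for generalized linear models remain open, as does the exact trade-off in Section 4 at a fixed level.

## A Proof of Theorem 1

Throughout the appendices, we subtract $\beta_0$ times the first column from the second and divide the columns by the true $\tau$ and $\sigma$. We keep the names $V$, $U$ and $\mu$. The rows then have covariance

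$$\Omega_b=\begin{pmatrix}1&b\\ b&1+b^2\end{pmatrix},$$

and $2\,\mathrm{KL}=\operatorname{tr}(\mu\Omega_b^{-1}\mu^\top)$. Put $\hat v=\operatorname{diag}(\tau/\hat\tau,\sigma/\hat\sigma)v_-$. This is a function of $V$, and $\hat Uv_-=U\hat v$.

Condition on the other groups, which fixes the centroid. Under the null, $\Omega_b=I_2$ and the law of $V$ is free of parameters. Given $V$,

$$U\hat v\sim\mathcal N(\mu\hat v,\ \|\hat v\|^2I_q).$$

A noncentral chi-square variable is stochastically larger than a central one. Since $g\ge0$, the conditional probability of $T>t_\alpha$ is largest at $\mu=0$. Averaging over $V$ bounds the rejection probability by its value at $\mu=0$, which is at most $\alpha$. ∎

## B Proof of Theorem 2 and its corollaries

### B.1 Properties of the weights

Write $d=d_r(b,h)$. For $r=0,1$, eliminate $e_+$ from (3). The objective is then strictly convex and continuously differentiable in $e_-\in(0,b]$. Its derivative is negative near $0$ and nonnegative at $b$, so it vanishes at the minimizer. This gives

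$$me_+=me_-+qg\quad(r=0),\qquad me_+^2=e_-(me_-+qg)\quad(r=1).\tag{5}$$

At $h=0$ these equations read $me_+=ne_-$ and $me_+^2=ne_-^2$. Substitution yields $d_r^2(b,0)=N_rb^2$, which also holds directly for $r=2$. Because $d_r$ is nonincreasing in $h$, the sequence $d$ is bounded.

Define

$$B=e_+v_+v_+^\top-e_-v_-v_-^\top,\qquad A=mB-qg\,v_-v_-^\top .$$

The constraints in (3) give $B_{12}=b$, and $B_{ii}=0$ whenever the scale of column $i$ is known. Equations (5) give $A_{ii}=0$ whenever that scale is unknown. Hence $A_{ii}B_{ii}=0$ for both $i$, and

$$2bA_{12}=\operatorname{tr}(AB)=m(e_+^2+e_-^2)+qge_-=2d^2+qgh.\tag{6}$$

We also need the bounds

$$b\le e_+\le d\sqrt{2/m},\qquad \sqrt q\,g\le\sqrt2\,d,\qquad qgh=O(d),\qquad b^2A_{22}=o(d).\tag{7}$$

The first two follow from (3), and they imply $b\to0$ and $e_+\to0$. For the last two, note that $h<e_-\le b$ whenever $g>0$.

- If $r=0$, then (5) gives $qgh\le me_+^2\le2d^2$, and $A_{22}=0$.
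- If $r=1$, then again $qgh\le me_+^2$. Also $A_{22}=\operatorname{tr}A=me_+-me_+^2/e_-$, so $b^2|A_{22}|\le me_+^3\le2d^2e_+$.
- If $r=2$, then $qb^2$ is bounded. Thus $qgh\le qgb=O(d)$ and $b^2|A_{22}|=b^2qg/2=O(bd)$.

### B.2 The test attains the bound

Write $U=\mu+U^\circ$, and let

$$T^\circ=\operatorname{tr}(VBV^\top)-g\|U^\circ v_-\|^2 .$$

Take the row covariance $\Omega$ to be either $I_2$ or $\Omega_b$. Then $T^\circ$ has mean $\operatorname{tr}(A\Omega)$ and variance

$$2m\operatorname{tr}\{(B\Omega)^2\}+2qg^2(v_-^\top\Omega v_-)^2=4d^2\{1+o(1)\}.$$

It is a weighted sum of independent $\chi^2_1$ variables with weights $O(e_+)=o(d)$. Lyapunov's theorem gives

$$\{T^\circ-\operatorname{tr}(A\Omega)\}/(2d)\ \xrightarrow{d}\ \mathcal N(0,1).\tag{8}$$

By (6) and (7),

$$\operatorname{tr}(A\Omega_b)=\operatorname{tr}A+2d^2+qgh+o(d).\tag{9}$$

We now account for the estimated scales. Decompose $T^\circ=T_{11}+2T_{12}+T_{22}$, where $T_{ij}$ collects the inner products of columns $i$ and $j$. Each $T_{ij}$ has variance $O(d^2)$ and mean $A_{ij}\Omega_{ij}$. The mean of $T_{12}$ is $O(d)$ by (6) and (7). The mean of $T_{ii}$ is zero if scale $i$ is estimated. Estimating the scales therefore multiplies only terms of size $O_p(d)$, and it multiplies them by $1+o_p(1)$. Consequently,

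$$T=T^\circ+o_p(d)-g\|\mu\hat v\|^2-2g(\mu\hat v)^\top U^\circ\hat v,\tag{10}$$

where the $o_p(d)$ term does not involve $\mu$. Taking $\Omega=I_2$ and $\mu=0$ shows that $t_\alpha=\operatorname{tr}A+2d\{z_\alpha+o(1)\}$.

On $\mathcal A(b,h)$, the Cauchy–Schwarz inequality gives

$$\|\mu\hat v\|^2\le2\,\mathrm{KL}\;\hat v^\top\Omega_b\hat v\le qh\{1+o_p(1)\}.$$

Hence $g\|\mu\hat v\|^2\le qgh+o_p(d)$. Given $V$, the last term of (10) is centered, with standard deviation $O_p(g\sqrt{qh})=O_p(d\sqrt b)=o_p(d)$. Combining (8)–(10), the power is at least $\Phi(d-z_\alpha)-o(1)$, uniformly over $\mathcal A(b,h)$.

### B.3 No honest test does better

**Lemma 1.** *Let $P$ and $Q$ be sequences of centered normal laws whose covariances $\Sigma_P$ and $\Sigma_Q$ differ from the identity by $o(1)$ in operator norm. Suppose that $D^2=\frac12\|\Sigma_Q-\Sigma_P\|_F^2$ is bounded. Along any subsequence with $D\to D_\infty$, the log likelihood ratio converges under $P$ to $\mathcal N(-D_\infty^2/2,D_\infty^2)$. The laws are mutually contiguous, and the most powerful level-$\alpha$ test of $P$ against $Q$ has power $\Phi(D-z_\alpha)+o(1)$.*

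*Proof.* In suitable coordinates $\xi_i$, the law $P$ is standard normal and $Q$ has independent coordinates with variances $1+\delta_i$. Here $\max_i|\delta_i|\to0$ and $\frac12\sum_i\delta_i^2=D^2+o(1)$. Under $P$,

$$\log\frac{dQ}{dP}=\frac12\sum_i\Bigl\{\frac{\delta_i\xi_i^2}{1+\delta_i}-\log(1+\delta_i)\Bigr\}=\frac12\sum_i\delta_i(\xi_i^2-1)-\frac{D^2}2+o_p(1).$$

Lyapunov's theorem gives the limit. The remaining claims follow from the Neyman–Pearson lemma and Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6). ∎

Keep the other groups' parameters fixed. Their data then serve only as independent randomization. By passing to subsequences, we may assume that either $q\to\infty$ or $q$ is bounded.

Suppose that $q\to\infty$. Fix $\lambda\in(0,1)$, and construct $e_\pm$ and $B$ for the pair $(b,\lambda h)$. Put

$$\Omega^{0}=I_2-\operatorname{diag}(B_{11},B_{22}).$$

This matrix is diagonal and eventually positive definite. Its diagonal equals one wherever the scale is known. It is therefore a permissible null covariance. Moreover,

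$$B'=\Omega_b-\Omega^0=B+\operatorname{diag}(0,b^2).$$

Since $B'\succeq B$, we can write $B'=M_0-e'ww^\top$, where $M_0$ is the positive part of $B'$, $w$ is a unit vector and $0\le e'\le e_-$. Let $M_1=\min(e',\lambda h)\,ww^\top$.

Let $P$ be the law of $(V,U)$ under $\Omega^0$ when the rows of $\mu$ are drawn independently from $\mathcal N(0,M_0)$. An honest test has level $\alpha$ under $P$. Let $Q$ be the law under $\Omega_b$ when those rows are drawn from $\mathcal N(0,M_1)$. Under this second prior,

$$2\,\mathrm{KL}\le\lambda h\{1+o(1)\}\chi^2_q ,$$

so the prior probability of $\mathcal A(b,h)$ tends to one.

The covariances under $Q$ and $P$ differ by $B'$ in each row of $V$, and by $-(e'-\lambda h)_+ww^\top$ in each row of $U$. Lemma 1 applies, with

$$D^2\le\tfrac12\bigl\{m(\|B\|_F+b^2)^2+q(e_--\lambda h)_+^2\bigr\}=d_r^2(b,\lambda h)+o(1).$$

Thus every honest test has minimum power at most $\Phi\{d_r(b,\lambda h)-z_\alpha\}+o(1)$.

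It remains to let $\lambda\uparrow1$. For $r=0,1$, start from the minimizer for $(b,h)$ and replace $e_-$ by $\lambda e_-$. The constraint increases $e_+$ by a factor of at most $1/\lambda$, so $d_r(b,\lambda h)\le d_r(b,h)/\lambda$. For $r=2$,

$$d_2(b,\lambda h)\le d_2(b,h)+(1-\lambda)\sqrt q\,b,$$

and $\sqrt q\,b$ is bounded. This proves the upper bound when $q\to\infty$.

If $q$ is bounded, use the same construction with $\lambda=0$, so that $M_1=0$. The bound follows because $d_r^2(b,0)-d_r^2(b,h)\le qb^2/2\to0$. ∎

### B.4 The corollaries

We showed above that $d_r^2(b,0)=N_rb^2$. For the test with $h=0$, the last two terms of (10) are $O_p(d\,\mathrm{KL}/\sqrt q)$ and $O_p(d\sqrt{\mathrm{KL}/q})$. Both are $o_p(d)$ when $\mathrm{KL}=o(\sqrt q)$. This proves Corollary 2.1.

For Corollary 2.2, the inequality $b^2/e\ge2b-e$ gives $d_0\le d_1$, and the choice $e_\pm=b$ gives $d_1\le d_2$. The formula for $d_2$ is immediate. For $r=0$, write $e_\pm=b\pm s$. The objective becomes

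$$mb^2+ms^2+\tfrac q2(b-h-s)_+^2 ,$$

whose minimum is $mb^2+mq(b-h)_+^2/(2m+q)$. Finally, $2m+q=m+n$. ∎

## C Proof of Theorem 3

Take the centroid to be the value of $(a,c)$ at the given parameter point. By Fubini's theorem, as in Pratt (1961), a confidence set $\mathcal C$ satisfies

$$\frac{\tau\sqrt{N_r}}{\sigma}\,\mathsf E|\mathcal C|=\int_{\mathbb R}\Pr\Bigl(\beta-\frac{t\sigma}{\tau\sqrt{N_r}}\in\mathcal C\Bigr)dt.\tag{11}$$

If $\mathcal C$ is honest, then rejecting $\beta_0$ when $\beta_0\notin\mathcal C$ is an honest test. Apply Theorem 2 with $h=0$, changing the sign of $y$ when $t<0$. The integrand has lower limit at least $\Phi(z_\alpha-|t|)$. This function integrates to $\ell_\alpha$, so Fatou's lemma gives the lower bound on $L_n$.

For the upper bound, fix $\varepsilon\in(0,\alpha)$, and let $\beta^*$ be the coefficient at the given parameter point. Include $\beta_0$ in $\mathcal C$ when both of the following accept it:

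- the test (4) with $h=0$ and level $\alpha-\varepsilon$, directed from $\beta_0$ toward $\beta^*$;
- the two-sided $t$-test of level $\varepsilon$.

This set is honest by Theorem 1. By Theorem 2, the integrand in (11) has upper limit at most $\Phi(z_{\alpha-\varepsilon}-|t|)$ for $t\ne0$.

The integrand is also bounded by the corresponding integrand for the $t$-interval. That bound converges pointwise. Its integral is the normalized expected length of the $t$-interval, which converges to the integral of the pointwise limit because $N_r/m$ converges. Fatou's lemma, applied to the difference of the two integrands, bounds the upper limit of (11) by $\ell_{\alpha-\varepsilon}$. Now let $\varepsilon\downarrow0$.

For $L_n^{\rm c}$, condition on $x$. Compare the alternative $(\beta,\gamma)$ with the null point

$$\bigl(\beta_0,\ \gamma+(\beta-\beta_0)(Z^\top Z)^{-1}Z^\top x\bigr),$$

keeping $\sigma$ fixed. The two mean vectors of $y$ are $\sigma|b|\,\|V_1\|$ apart, where $V_1$ is the first standardized column of $V$. By the Neyman–Pearson lemma, the conditional power is at most $\Phi(|b|\,\|V_1\|-z_\alpha)$. Since $\|V_1\|^2/m\to1$ in probability, the lower bound follows as before with $m$ in place of $N_r$. The upper bound follows on replacing (4) by the one-sided $t$-test. ∎

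## D Proof of Theorem 4

Let group 1 be the group of interest. In group $l$ choose $O_U=Z_l(Z_l^\top Z_l)^{-1/2}$ and use the centroid zero. Denote the resulting matrices by $V^{(l)}$ and $U^{(l)}$. Apply group 1's column operations to every group, and take $v_\pm=(1,\pm1)^\top/\sqrt2$. Under homogeneity the $U^{(l)}$ have a common mean.

**Upper bound.** Under the alternative, every group has covariance $\Omega_b$. For $e\in(0,b]$ and $f\in[0,(k-1)e]$, use the null covariances

$$\Omega_b-(2b-e)v_+v_+^\top+e\,v_-v_-^\top\quad\text{in group 1},\qquad \Omega_b-f\,v_-v_-^\top\quad\text{in the other groups}.$$

The first matrix is diagonal, so $\beta=\beta_0$ in group 1.

Under both hypotheses, add to all the $U^{(l)}$ a common mean with independent $\mathcal N(0,R)$ entries. Let $R\to\infty$ for fixed $n$. In total variation, the average of the $U^{(l)}$ becomes independent of the remaining data, with the same law under both hypotheses. Only the $V^{(l)}$ and the contrasts among the $U^{(l)}$ remain informative.

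Let $c_l\in\mathbb R^{k-1}$ be the rows of an orthonormal contrast matrix, so that $\sum_lc_lc_l^\top=I$ and $\|c_1\|^2=(k-1)/k$. For each of the $q$ rows of contrasts, the alternative covariance minus the null covariance is

$$(2b-e)\,c_1c_1^\top\otimes v_+v_+^\top+\{fI-(f+e)c_1c_1^\top\}\otimes v_-v_-^\top .$$

Its only possibly negative eigenvalue is $-\{(k-1)e-f\}/k$. Under the null, give the contrasts of the means a centered normal prior, independent across rows, whose covariance is the positive part of this matrix. Lemma 1 then applies with

$$2D^2=m\{(2b-e)^2+e^2+(k-1)f^2\}+q\{(k-1)e-f\}^2/k^2 .$$

Minimizing over $f$ gives $m(2b-e)^2+(m+q_k)e^2$. Minimizing over $e$ gives $D^2=N_{0,k}b^2$.

**The attaining test.** Put $w=q_k/(m+q_k)$ and $\hat G=\hat U^{(1)}-(k-1)^{-1}\sum_{l>1}\hat U^{(l)}$. Define

$$s_\pm=\frac{\|\hat V^{(1)}v_\pm\|^2}{m},\qquad s_l=\frac{\|\hat V^{(l)}v_-\|^2}{m}\ \ (l>1),\qquad \bar s=\frac{\sum_{l>1}s_l}{(k-1)^2}.$$

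We reject for large values of

$$T_k=\frac{s_+-(1-w)s_--w\{\|\hat Gv_-\|^2/q-\bar s\}}{\Bigl[\dfrac{(2-w)^2+w^2}{m}+\dfrac{2w^2(1+\bar s)^2}{q}+\dfrac{2w^2\sum_{l>1}s_l^2}{(k-1)^4m}\Bigr]^{1/2}} .$$

**Level.** Consider any sequence of null parameters, with row covariance $\Omega^{(l)}$ in group $l$. Let $\omega_l=\hat v^\top\Omega^{(l)}\hat v$ and $\bar\omega=\sum_{l>1}\omega_l/(k-1)^2$. As in Appendix A, $T_k$ is stochastically largest when $\hat G$ has conditional mean zero, so it suffices to treat that case. Then

$$s_l=\omega_lX_l,\qquad \|\hat Gv_-\|^2/q=(\omega_1+\bar\omega)X_0,$$

where $X_l\sim\chi^2_m/m$ and $X_0\sim\chi^2_q/q$ are independent of each other and of $V^{(1)}$. Also $s_\pm=1\pm C$, where $C$ is the cosine between the columns of $V^{(1)}$. The numerator of $T_k$ equals

$$(2-w)C+w(1-\omega_1)-w(\omega_1+\bar\omega)(X_0-1)+\frac{w}{(k-1)^2}\sum_{l>1}\omega_l(X_l-1).\tag{12}$$

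Let $S=\|V^{(1)}\|_F^2/(2m)$. Then $1-\omega_1=S-1+O_p(1/m)$. The ratios $\omega_l/\omega_1$ depend on the data only through the ratio of the column norms of $V^{(1)}$. That ratio is independent of the vector

$$\bigl(\sqrt m\,C,\ \sqrt m(S-1),\ \sqrt{q/2}\,(X_0-1),\ \sqrt{m/2}\,(X_2-1),\ \dots,\ \sqrt{m/2}\,(X_k-1)\bigr).$$

This vector has a parameter-free law and converges to a standard normal vector.

Because $\omega_1\to1$ in probability, (12) is the inner product of this vector with an independent coefficient vector, up to an error that is negligible relative to the norm of the coefficients. The denominator of $T_k$ divided by that norm tends to one. Hence $T_k\to\mathcal N(0,1)$ along every such sequence. The smallest critical value that makes the test honest is therefore $z_\alpha+o(1)$.

**Power.** Under a homogeneous alternative, (12) still holds, now with all $\omega_l$ equal. We have $1-\omega_1=S-1+b+O_p(1/m)$, and the displayed vector has the same limit after $C$ is replaced by $C-b$. The numerator is thus shifted by $(2-w)b+wb=2b$. The squared denominator is asymptotic to

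$$\frac{2+2(1-w)^2}{m}+\frac{2w^2}{q_k}=\frac2m+\frac2{m+q_k}=\frac4{N_{0,k}} .$$

The power is $\Phi(\sqrt{N_{0,k}}\,b-z_\alpha)+o(1)$, whatever the common mean. ∎

## E Proof of Theorem 5

Center at the true $(a,c)$, and whiten $Z$ by the true $\Sigma_Z$. Let $W$ be the centered and standardized $n\times2$ data matrix. Take $\Omega^0$ and $M_0$ from Appendix B.3 with $h=0$. Since $\kappa<1$, the value $e_-$ is of order $b$ and eventually exceeds $b^2$. Thus $M_0$ has rank one, and for some $\eta\in\mathbb R^2$,

$$(\Omega^0)^{-1}=(\Omega^0+M_0)^{-1}+\eta\eta^\top .$$

We use a prior of the type introduced by Kiefer and Schwartz (1965). Put $s=1-1/n$. For $\zeta\in\mathbb R^q$, let the rows of $(W,Z)$ be centered normal with precision matrix

$$K_\zeta=\begin{pmatrix}(\Omega^0+M_0)^{-1}&0\\0&sI_q\end{pmatrix}+\begin{pmatrix}\eta\\ \zeta\end{pmatrix}\begin{pmatrix}\eta\\ \zeta\end{pmatrix}^{\!\top}.$$

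The conditional covariance of a row of $W$ given $Z$ is $\Omega^0$, so each such law belongs to the null. Give $\zeta$ the density proportional to $\det(K_\zeta)^{-n/2}$, which is integrable because $n>q$. Integrating the factor $\exp(-\|W\eta+Z\zeta\|^2/2)$ over $\zeta$ shows that the mixture density is proportional to

$$\det(Z^\top Z)^{-1/2}\exp\Bigl[-\tfrac s2\operatorname{tr}(Z^\top Z)-\tfrac12\operatorname{tr}\{W(\Omega^0+M_0)^{-1}W^\top\}-\tfrac12\|V\eta\|^2\Bigr].$$

Given $Z$, the pair $(V,U)$ therefore has exactly the law $P$ of Appendix B.3. The matrix $Z^\top Z$ is Wishart with $n-1$ degrees of freedom and scale $I/s$. Under the alternative it has $n$ degrees of freedom and scale $I$. The log likelihood ratio is the sum of the one in Appendix B.3 and an independent term comparing these two Wishart laws.

Under either law, the Bartlett decomposition expresses $Z^\top Z$ through independent variables of two kinds.

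- There are $q(q-1)/2$ normal variables, with variance $1$ or $1/s$. By Lemma 1 they contribute the limiting variance $\kappa^2/4$.
- There are $q$ variables $X_i$, distributed as $\chi^2_{\nu_i}$ or $\chi^2_{\nu_i-1}/s$, where $\nu_i=n-i+1$. Their log likelihood ratios are $\ell_i=\frac12(\log X_i-X_i/n)+\text{const}$.

All the $\nu_i$ are of order $n$, so under the null the centered variables $\sqrt n(\ell_i-\mathsf E\ell_i)$ have uniformly bounded exponential moments. A Taylor expansion and the identity $\mathsf Ee^{\ell_i}=1$ give

$$\operatorname{var}(\ell_i)=\frac{\nu_i}{2}\Bigl(\frac1{\nu_i}-\frac1n\Bigr)^2+O(n^{-2}),\qquad \mathsf E\ell_i=-\tfrac12\operatorname{var}(\ell_i)+O(n^{-3/2}).$$

These variances sum to $\psi(\kappa)-\kappa^2/4+o(1)$. By Lyapunov's theorem, the Wishart term converges to $\mathcal N\{-\psi(\kappa)/2,\psi(\kappa)\}$ under the null. The result follows as in Lemma 1. ∎

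## F Proof of Theorem 6

(a) Use the construction in Appendix B.3 with $h=2b$ and $\lambda=1/2$. It yields laws $P$ and $Q$ with $D=\sqrt m\,b+o(1)$. Let $\Lambda=dQ/dP$, and let $\varphi^*=1\{\Lambda>c_n\}$ be the most powerful test of level $\alpha$. If $\varphi$ satisfies the hypothesis, then

$$\mathsf E_P\{|\varphi^*-\varphi|\,|\Lambda-c_n|\}=(\mathsf E_Q\varphi^*-\mathsf E_Q\varphi)-c_n(\alpha-\mathsf E_P\varphi)\le o(1).$$

The limit law of $\Lambda$ is continuous, so $\mathsf E_P|\varphi^*-\varphi|\to0$. The $t$-test $\varphi_t$ also satisfies the hypothesis, and hence $\mathsf E_P|\varphi-\varphi_t|\to0$.

At the correct centroid, the alternative has row covariances within $O(b)$ of those under $P$. It is contiguous to $P$ by Lemma 1. The powers of $\varphi$ and $\varphi_t$ there consequently differ by $o(1)$.

(b) Honesty follows from Theorem 1 and the union bound. If $h\le b$, choose a grid ratio $\rho$ with $h\le\rho b\le h+b/J$. Then $\mathcal A(b,h)\subseteq\mathcal A(b,\rho b)$. Apply Theorem 2 to the test with this ratio, and use the monotonicity of $d_r$ in $h$.

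If $h>b$, use the test with ratio $1$. It has $g=0$, so its power does not depend on $\mu$. Its noncentrality is $\sqrt m\,b=d_r(b,h+b/J)$. ∎
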